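\documentclass[runningheads]{llncs}
\usepackage[ruled,lined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsfonts}

\def\CTVM{{\mathsf{CTVM}}}
\def\IBS{{\mathsf{IBS}}}
\def\IVM{{\mathsf{IVM}}}
\def\MBS{{\mathsf{MBS}}}
\def\IM{{\mathsf{IM}}}
\def\IC{{\mathsf{IC}}}
\def\Cov{{\mathsf{Cov}}}
\def\OPT{{\mathsf{OPT}}}
\def\hB{{\hat{\mathbb B}}}
\def\eB{{\mathbb B}}
\def\eE{{\mathbb E}}
\def\cA{{\mathcal A}}
\def\cH{{\mathcal H}}
\def\cF{{\mathcal F}}

\begin{document}

\title{Cost-aware Targeted Viral Marketing: The Fewest Weighted Samples That Estimate All Seed Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Fewest Weighted Samples That Estimate All Seed Sets}
\institute{}
\maketitle

\begin{abstract}
Sampling algorithms for Cost-aware Targeted Viral Marketing ($\CTVM$) replace the benefit function by an additive term plus a nonnegatively weighted count of the samples that a seed set meets. We determine how few samples an estimator of this form can have, in the worst case, if its error is at most $\epsilon\OPT$ on every feasible seed set. The samples may be arbitrary node sets, chosen with full knowledge of the network. Let $k\ge2$ bound the number of seeds, and let $\kappa\ge2$ bound the benefit mass of the importance samples divided by $\OPT$. For sufficiently small $\epsilon$ and networks with $n\ge k(\epsilon^{-1}\ln n)^{30}$ nodes, the answer is
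\[
\Theta\big(\min\{\kappa,1/\epsilon\}\cdot\epsilon^{-2}k\ln(n/k)\big).
\]
For this task, the importance sampling bound of Pham, Duong and Thai is therefore optimal when $\kappa\le1/\epsilon$. For larger $\kappa$, merging samples shrinks the collection to $O(\epsilon^{-3}k\ln(n/k))$ sets, and the third power of $1/\epsilon$ is necessary. The lower bound holds with unit costs and unit benefits.
\end{abstract}

\section{Introduction}

Viral marketing recruits a few users of a social network and relies on them to reach the others. Kempe {\em et al.} \cite{kem03} formalized the choice of these users as Influence Maximization ($\IM$). Borgs {\em et al.} \cite{borg} reduced $\IM$ to maximum coverage over random node sets, called reverse samples, and Tang {\em et al.} \cite{tang15} sharpened the number of samples that the reduction needs. Seddighin \cite{sed26} and Zhang \cite{zhang26} recently obtained nearly linear running time for every number of seeds. As in the earlier work, Zhang's analysis makes the samples accurate on all feasible seed sets at once.

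Nguyen {\em et al.} \cite{ctvm} gave each user a cost and a benefit, and called the resulting problem Cost-aware Targeted Viral Marketing ($\CTVM$). Li {\em et al.} \cite{tiptop} solve it almost exactly through an integer program whose size grows with the number of samples. To lower this number, Pham {\em et al.} \cite{pham} extended the importance sketches of \cite{skis} to $\CTVM$. They account for one-node samples exactly, by an additive term, and draw only the remaining ones. If these carry benefit mass $\Phi$ and $\kappa=\Phi/\OPT$, then the sample bound of their algorithm $\IVM$ is
\begin{align}
O\big(\kappa\,\epsilon^{-2}\ln(M/\delta)\big). \label{eq:ivm}
\end{align}
Here $\delta$ is the failure probability and $M$ bounds the number of feasible seed sets, so that $\ln M=\Theta(k\ln(n/k))$ for $k\le n/2$ seeds among $n$ nodes. With unit benefits, $\kappa$ is the factor $\rho n/\OPT$ of \cite{pham}.

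There are many ways to continue in this direction. One could draw samples from a better distribution, select and weight them deterministically, move more of the benefit into the additive term, or use node sets that no cascade produces. In this paper we determine the most that all these changes together can achieve, when the estimate must be within $\epsilon\OPT$ on every feasible set. Our contributions are as follows. The lower bounds are worst-case bounds. They assume $k,\kappa\ge2$, a sufficiently small $\epsilon$, and $n\ge k(\epsilon^{-1}\ln n)^{30}$.
\begin{itemize}
\item We show that merging importance samples replaces $\kappa$ in \eqref{eq:ivm} by $\min\{\kappa,1/\epsilon\}$ (Theorem~\ref{thm:upper}). This shrinks the collection given to the solver. It does not reduce the number of cascades simulated.
\item Our main result is the matching lower bound $\Omega(\min\{\kappa,1/\epsilon\}\epsilon^{-2}k\ln(n/k))$. It holds for arbitrary node sets, arbitrary nonnegative weights and an arbitrary additive term (Theorems~\ref{thm:lower} and~\ref{thm:main}). The two bounds differ by an absolute constant.
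\item We derive three further limits. Without merging, \eqref{eq:ivm} is optimal for constant $\delta$ even when $\kappa>1/\epsilon$, provided that $n$ is large compared with $\kappa k$ (Corollary~\ref{cor:unmerged}). Accounting exactly for all samples of up to $\frac14(n/k)^{1/3}$ nodes does not lower the bound (Corollary~\ref{cor:peel}). For $k\ge3$ and nonnegative additive terms, the same size is needed merely to preserve all approximation ratios, if one collection must serve all price lists with a comparable optimum (Corollary~\ref{cor:safe}).
\end{itemize}

The closest lower bounds concern other models. Bao {\em et al.} \cite{bao} bound the size of submodular sparsifiers under a cardinality constraint. A sparsifier must keep a subset of the given summands, whereas our estimators may create new ones. Chierichetti {\em et al.} \cite{chier} study the number of bits in a sketch of a coverage function. Larsen and Nelson \cite{ln17} and Alon and Klartag \cite{ak17} showed that preserving the inner products of $M$ unit vectors can require dimension $\Omega(\epsilon^{-2}\log M)$. We follow their plan of encoding data in inner products with a fixed family of test vectors. However, an argument based on dimension alone cannot go beyond $\epsilon^{-2}\log M$, because of the Johnson--Lindenstrauss lemma \cite{jl84}. Our extra factor of up to $1/\epsilon$ comes from the nonnegativity of the weights. To our knowledge, no such lower bound was known, even for two seeds.

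The upper bound adapts a familiar device. Random merging underlies linear counting \cite{whang} and universe reduction for maximum coverage \cite{iv19}, and Tang {\em et al.} \cite{mrr} use reverse samples with several roots to estimate truncated influence.

\noindent\textbf{Organization.} Section~2 defines the model and the estimators. Section~3 analyzes merged samples. Section~4 proves the lower bound, and Section~5 gives its consequences. Section~6 concludes.

\section{Model and Problem Definitions}

This section recalls $\CTVM$ and defines the quantity that we study. Table~\ref{tab:sym} lists the main symbols. We write $[N]=\{1,\dots,N\}$.

\begin{table}[h]
\caption{Table of symbols}\label{tab:sym}
\centering
\begin{tabular}{lp{4.1cm}|lp{4.1cm}}
\hline
\textbf{Symbol} & \textbf{Notation} & \textbf{Symbol} & \textbf{Notation}\\
\hline
$n$ & number of nodes & $k$ & bound on the number of seeds\\
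$\eB(S)$ & benefit of $S$ & $\hB(S)$ & estimate of $\eB(S)$\\
$\Phi$ & $\sum_u\gamma(u)b(u)$ & $\kappa$ & bound on $\Phi/\OPT$\\
$\Cov(R,S)$ & $\min\{1,|R\cap S|\}$ & $A(S)$ & $\{j: R_j\cap S\ne\emptyset\}$\\
$w(A)$ & $\sum_{j\in A}w_j$ & $\sigma(A)$ & $\sum_{j\in A}\sqrt{w_j}$\\
\hline
\end{tabular}
\end{table}

In the Independent Cascade ($\IC$) model, each edge $(u,v)$ of a directed graph $G=(V,E)$ is live independently with probability $p(u,v)$. A seed set $S$ activates the nodes reachable from it along live edges, including $S$ itself \cite{kem03}. Node $u$ has a cost $c(u)>0$ and a benefit $b(u)\ge0$. The expected total benefit of the activated nodes is denoted by $\eB(S)$. This function is monotone and subadditive.

\begin{definition}[$\CTVM$ \cite{ctvm}]
Given a budget $B$, a set $S$ is \emph{feasible} if $c(S)\le B$. The problem asks for a feasible set of maximum benefit. We write $\OPT$ for this benefit and $k_{max}$ for the largest size of a feasible set.
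\end{definition}

Let $\Gamma=\sum_ub(u)$. A \emph{benefit sample} is obtained by choosing a source $u$ with probability $b(u)/\Gamma$ and returning the nodes that reach $u$ along live edges. An \emph{Importance Benefit Sample} ($\IBS$) is a benefit sample conditioned on having at least two nodes. Let $\gamma(u)$ be the probability that some edge into $u$ is live, and let $\Phi=\sum_u\gamma(u)b(u)$. Separating the one-node samples gives, for a random $\IBS$ $R$ \cite[Lemma 3]{pham},
\begin{align}
\eB(S)=\sum_{v\in S}(1-\gamma(v))b(v)+\Phi\cdot\Pr[R\cap S\ne\emptyset]. \label{eq:ibs}
\end{align}
$\IVM$ replaces this probability by an empirical frequency. We keep the shape of the resulting formula and allow any choice of its ingredients.

\begin{definition}[Estimator]
An \emph{estimator of size $N$} is a function
\begin{align}
\hB(S)=\sum_{v\in S}\ell(v)+\sum_{j=1}^Nw_j\Cov(R_j,S) \label{eq:est}
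\end{align}
with $\ell(v)\in\mathbb R$, $w_j\ge0$ and $R_j\subseteq V$. It is \emph{$\epsilon$-accurate} if $|\hB(S)-\eB(S)|\le\epsilon\OPT$ for every feasible $S$. Let $N^*(n,k,\kappa,\epsilon)$ be the least $N$ such that every instance with $n$ nodes, $k_{max}\le k$ and $\Phi\le\kappa\OPT$ has an $\epsilon$-accurate estimator of size at most $N$.
\end{definition}

If $\hB$ is $\epsilon$-accurate, then every $\alpha$-approximate solution for $\hB$ is $(\alpha-2\epsilon)$-approximate for $\eB$. Accuracy on all feasible sets also justifies evaluating a candidate on the samples that selected it. Accuracy on a set fixed in advance does not, as the next example shows.

\begin{example}
Take $k\ge3$ out-stars with $k$ leaves each, edge probabilities $1/2$ and unit benefits. Add $k$ isolated nodes of benefit $2$. All costs are $1$ and the budget is $k$, so $\OPT\ge\Phi=k^2/2$. On $N\le k$ $\IBS$s, the greedy step of $\IVM$ takes the centers of the sampled stars and then isolated nodes. Its output has $\hB(S)\ge\Phi$, but $\eB(S)\le N(1+k/2)+2k$.

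Now substitute $\hB(S)\ge\Phi=\rho\Gamma$ and $p\le\rho$ into the functions $f_l,f_u$ of \cite[Lemmas 6 and 7]{pham}. In the notation used there, this gives $f_l/f_u\ge1-1/\sqrt e-O(\sqrt{c/N})$ for $N\ge c$, where $c=\ln(1/\delta_1)=O(\log\log k)$ for fixed $\epsilon,\delta$. Hence the early exit of $\IVM$, as printed in the arXiv version, is taken at $N=O(\log\log k)$, and the approximation ratio tends to $0$ as $k$ grows. We therefore compare our results with the bound \eqref{eq:ivm}, which does suffice for accuracy.
\end{example}

We use Bernstein's inequality \cite{blm} in the following form. Let $Y$ be a sum of independent variables, each within $b$ of its mean, with total variance at most $v$. Then $\Pr[|Y-\eE Y|>\lambda]\le2\exp(-\lambda^2/(2v+\frac23b\lambda))$. We also use Hoeffding's bound: $s$ fair coins show at most $s/4$ heads with probability at most $e^{-s/8}$.

\section{Merged Benefit Sampling}

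When $\Phi$ is much larger than $\OPT$, a feasible set meets few $\IBS$s. It rarely meets two members of a small group, so the group can be replaced by its union. Merged Benefit Sampling ($\MBS$), shown in Algorithm~\ref{alg:mbs}, does this.

\begin{algorithm}[h]
\KwIn{A network with $\Phi>0$, numbers $\theta>0$ and $M\ge1$, and $\epsilon,\delta\in(0,1)$}
\KwOut{An estimator $\hB$}
$t\leftarrow\max\{1,\lfloor\epsilon\Phi/\theta\rfloor\}$, \ $N\leftarrow\big\lceil\frac{10\Phi}{t\theta\epsilon^2}\ln\frac{2M}{\delta}\big\rceil$\\
\For{$j=1$ \KwTo $N$}{
$R_j\leftarrow$ the union of $t$ new independent $\IBS$s, \ $w_j\leftarrow\Phi/(tN)$
}
\Return the estimator \eqref{eq:est} with $\ell(v)=(1-\gamma(v))b(v)$
\caption{Merged Benefit Sampling ($\MBS$)}\label{alg:mbs}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\cF$ be a family of at most $M$ seed sets, each of benefit at most $\theta$. The estimator returned by $\MBS$ has size at most $\lceil20\min\{\Phi/\theta,1/\epsilon\}\epsilon^{-2}\ln(2M/\delta)\rceil$. With probability at least $1-\delta$, it satisfies $|\hB(S)-\eB(S)|\le\epsilon\theta$ for all $S\in\cF$.
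\end{theorem}

\begin{proof}
The size bound follows from $t\ge\max\{1,\epsilon\Phi/(2\theta)\}$. Fix $S\in\cF$ and let $q$ be the probability that it meets an $\IBS$. By \eqref{eq:ibs}, $q\le\theta/\Phi$. The set $S$ meets $R_j$ with probability $q_t=1-(1-q)^t$, and $tq-\binom t2q^2\le q_t\le tq$. Since $t-1\le\epsilon\Phi/\theta$,
\begin{align*}
0\le\eB(S)-\eE[\hB(S)]=\Phi q-\frac{\Phi q_t}{t}\le\frac{\Phi(t-1)q^2}{2}\le\frac{\epsilon\theta}{2}.
\end{align*}
Put $\mu=t\theta/\Phi\ge q_t$. By Bernstein's inequality, $\sum_j\Cov(R_j,S)$ deviates from its mean by more than $\epsilon\mu N/2$ with probability at most $2\exp(-\epsilon^2\mu N/10)\le\delta/M$. Otherwise $|\hB(S)-\eE[\hB(S)]|\le\epsilon\theta/2$. A union bound over $\cF$ finishes the proof. \qed
\end{proof}

\section{Lower Bound on the Number of Samples}

Throughout this section, $\epsilon_0$ is a sufficiently small absolute constant, and
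\begin{align}
0<\epsilon\le\epsilon_0,\qquad 2\le k\le n,\qquad n\ge k(\epsilon^{-1}\ln n)^{30}. \label{eq:range}
\end{align}
We have not optimized any constant. Fix an integer $L$ with $1\le L\le1/\epsilon$, and set
\begin{align*}
&\beta=10^4\epsilon,\quad \eta=10^{-9},\quad r=\lfloor k/2\rfloor,\quad g=\lfloor(n/k)^{1/3}\rfloor,\quad d=\Big\lfloor\frac{\ln g}{4\beta^2}\Big\rfloor,\\
&D=rd,\quad T=5Ld,\quad m=\eta D,\quad h=r\ln g.
\end{align*}
With $u=\epsilon^{-1}\ln n$, we have $g\ge u^{10}/2$, $d\le u^2$ and $L\le u$. So for small enough $\epsilon_0$,
\begin{align}
d\ge80,\quad \sqrt g\ge2\cdot10^4d^2,\quad g>T,\quad g>400L\ln^2n,\quad 8\beta^2\le\eta^2\epsilon. \label{eq:par}
\end{align}
Moreover, $D=\Theta(\epsilon^{-2}k\ln(n/k))$ and $h\le8\beta^2D$.

\medskip
\noindent\textit{\textbf{Instance description.}} We first choose a short list of test patterns.

\begin{lemma}\label{lem:pat}
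There are $y_1,\dots,y_g\in\{0,1\}^d$, with $y_1$ the all-ones vector, such that for every $z\in\{-1,0,1\}^d$ some $a,a'\in[g]$ satisfy $\langle z,y_a-y_{a'}\rangle\ge\beta\|z\|_1$.
\end{lemma}

\begin{proof}
Fix $z\ne0$ and let $s=\|z\|_1$. For a uniform $y\in\{0,1\}^d$ with complement $\bar y$, the value $\langle z,y-\bar y\rangle$ is a sum of $s$ independent signs. It is at least $\beta s$ if exactly $i=\lceil(1+\beta)s/2\rceil\le s$ of the signs are positive. We use the standard bound $\binom si2^{-s}\ge e^{-s\,\mathrm{KL}(i/s\,\|\,1/2)}/(s+1)$ together with $\mathrm{KL}(q\,\|\,1/2)\le(2q-1)^2$. The event then has probability at least
\begin{align*}
\frac{e^{-s(\beta+2/s)^2}}{s+1}\ge\frac{e^{-2\beta^2d-8}}{2d}\ge\frac{e^{-8}}{2d\sqrt g}.
\end{align*}
Draw $\lfloor(g-1)/2\rfloor\ge g/3$ independent vectors and add their complements. Fill the list with all-ones vectors. Some $z$ fails with probability at most $3^d\exp(-e^{-8}\sqrt g/(6d))$, which is less than $1$ by \eqref{eq:par}. \qed
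\end{proof}

The instance $G_L(X)$ depends on a list $X$ of $g^2$ vectors in $\{0,1\}^D$. We write such a vector as $x=(x^1,\dots,x^r)$ with $x^i\in\{0,1\}^d$. The graph consists of $L$ identical disjoint \emph{clusters}. Each cluster has $r$ \emph{blocks}, and block $i$ contains the following nodes.
\begin{itemize}
\item There are $d$ \emph{targets}, indexed by $[d]$.
\item For each $a\in[g]$, there are $g$ \emph{probe nodes} of type $(i,a)$. Each has edges to the targets of the block indicated by $y_a$.
\item For each entry $x$ of $X$, there is one \emph{data node}. It has edges to the targets of the block indicated by $x^i$.
\end{itemize}
This uses $L(D+2rg^2)\le kg^3\le n$ nodes, and we add isolated nodes to reach $n$. All edge probabilities are $1/2$. All costs and benefits are $1$, and the budget is $k$.

Within a cluster, a \emph{probe row} consists of one probe node from each block. A \emph{data row} consists of the $r$ data nodes of one entry of $X$. Both are called \emph{rows}. A single node has benefit at most $1+d/2$, and $k\le3r$. A probe row of all-ones patterns has benefit at least $D/2$. Only targets have incoming edges. Hence
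\begin{align}
D/2\le\OPT\le2D,\qquad\Phi\le LD. \label{eq:opt}
\end{align}

\medskip
\noindent\textit{\textbf{Theoretical analysis.}} Call an estimator for $G_L(X)$ \emph{small} if its size is $N\le\eta^2LD/11$ and
\begin{align}
|\hB(S)-\eB(S)|\le3\epsilon D\quad\text{whenever }|S|\le k. \label{eq:acc}
\end{align}
We show that some $X$ has no small estimator. Rows of different clusters can share very little weight, so in some cluster most rows use only a small part of the collection (Lemma~\ref{lem:sparse}). Such rows cannot carry much information (Lemma~\ref{lem:pack}). On the other hand, their overlaps with the probe rows reveal a large part of $X$ (Lemmas~\ref{lem:dec} and~\ref{lem:read}).

For disjoint $Z,Z'$ with $|Z\cup Z'|\le k$, define the overlap $I(Z,Z')=\eB(Z)+\eB(Z')-\eB(Z\cup Z')$, which is at most $2D$. The same combination of values of $\hB$ equals $w(A(Z)\cap A(Z'))$, because the additive term cancels. Thus \eqref{eq:acc} gives
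\begin{align}
\big|w(A(Z)\cap A(Z'))-I(Z,Z')\big|\le9\epsilon D. \label{eq:ov}
\end{align}
Suppose that $Z$ and $Z'$ contain no targets. If they have no common out-neighbor, then $I(Z,Z')=0$. If each has at most one node per block, then every common out-neighbor contributes $\frac12+\frac12-\frac34=\frac14$ to $I(Z,Z')$, and nothing else contributes.

We assume that every $R_j$ has at least two nodes, since smaller sets can be absorbed into $\ell$.

\begin{lemma}[Sparse cluster]\label{lem:sparse}
In a small estimator, every weight is at most $5D$. Furthermore, there are a cluster and a choice of one \emph{designated} probe node of each type in it with the following property. We have $\sigma(A(Z))\le m$ for every row $Z$ of designated nodes, and for all but at most $T$ data rows $Z$ of the cluster.
\end{lemma}

\begin{proof}
Take at most $r$ indices $j$ and choose two nodes from each of their sets $R_j$. Split these at most $k$ nodes uniformly at random into $Z$ and $Z'$. Each of the indices lies in $A(Z)\cap A(Z')$ with probability at least $1/2$. By \eqref{eq:ov}, their total weight is at most $2(2D+9\epsilon D)\le5D$. This proves the first claim. Since $N\le Ldr$, it also gives $w([N])\le5DLd=TD$.

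In each cluster, select $T$ rows one at a time. Each selected row maximizes $\sigma(A(Z))$ among the rows of that cluster that are disjoint from the earlier ones. This is possible because $T<g$. Let $\nu_j$ be the number of the $LT$ selected rows that meet $R_j$. Summing over ordered pairs of selected rows,
\begin{align*}
\sum_jw_j\nu_j^2&=\sum_{Z,Z'}w(A(Z)\cap A(Z'))\\
&\le LT\cdot TD+LT^2\cdot\frac D4+(LT)^2\cdot9\epsilon D\le11LT^2D.
\end{align*}
The first term bounds the pairs with $Z=Z'$. The second bounds the true overlaps of distinct rows, which vanish across clusters. The third bounds the errors in \eqref{eq:ov}, and the last step uses $\epsilon L\le1$. By the Cauchy--Schwarz inequality,
\begin{align*}
\frac1{LT}\sum_Z\sigma(A(Z))=\frac1{LT}\sum_j\sqrt{w_j}\,\nu_j\le\sqrt{\frac{11ND}{L}}\le m.
\end{align*}
So some selected row has $\sigma(A(Z))\le m$. In its cluster, every row disjoint from all selected rows obeys the same bound, by the selection rule. The selected rows include at most $T$ data rows, and at most $T<g$ probe nodes of each type. We designate an unused node of each type. \qed
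\end{proof}

Suppose that all weights were $1$. Listing the set $A(Z)$ of a sparse row could then take about $m\log(N/m)$ bits, and we would lose a factor $\log L$. The next lemma shows that only $O(m)$ bits are visible at the relevant precision. Its proof combines a greedy fingerprint, in the spirit of Kleitman and Winston \cite{kw82}, with random subsampling at several scales, as in Maurey's empirical method \cite{pisier}. The lemma does not refer to the instance.

\begin{lemma}[Packing bound]\label{lem:pack}
Let $1\le h\le m$ be any real numbers, let $N\le m^2/h$, and let $w_1,\dots,w_N\ge0$. Let $\cA$ and $\cH$ be families of subsets of $[N]$ whose members all have $\sigma(\cdot)\le m$, with $1\le|\cH|\le e^h$. Suppose that for all distinct $A,A'\in\cA$ some $H\in\cH$ satisfies
\[
|w(A\cap H)-w(A'\cap H)|>50\sqrt{mh}.
\]
Then $|\cA|\le e^{24m}$.
\end{lemma}

\begin{proof}
Discard the indices of weight zero. Let $\tau\ge1$ be the integer with $16^{\tau-1}\le m/h<16^\tau$. We give short distinct codes to at least half of the members of $\cA$.

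\emph{Layers.} For $A\in\cA$, choose $H_1,\dots,H_{16^{\tau-1}}\in\cH$ greedily, with $H_i$ maximizing $\sigma\big((A\cap H_i)\setminus(H_1\cup\dots\cup H_{i-1})\big)$. Repetitions are allowed. These gains sum to at most $m$. After $i$ steps, the gain of any $H\in\cH$ is at most each earlier gain, and hence at most $m/i$. Put $U_{-1}=\emptyset$, $U_t=H_1\cup\dots\cup H_{16^t}$ for $0\le t<\tau$, and $U_\tau=[N]$. The layers $A_t=A\cap(U_t\setminus U_{t-1})$, $0\le t\le\tau$, partition $A$. They satisfy
\begin{align}
\sigma(A_t\cap H)\le16^{1-t}m\quad\text{for all }H\in\cH. \label{eq:layer}
\end{align}

\emph{Codes.} Form random sets $F_0,\dots,F_\tau\subseteq[N]$, common to all $A$, by putting $j$ into $F_t$ independently with probability $\pi_{t,j}=\min\{1,2^{-t}\sqrt{w_j}\}$. The code of $A$ consists of the sequence $(H_i)$ and the sets $C_t=A_t\cap F_t\subseteq U_t\cap F_t$. For each $H\in\cH$, the code determines
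\[
Y_A(H)=\sum_{t=0}^{\tau}\sum_{j\in C_t\cap H}\frac{w_j}{\pi_{t,j}}.
\]

\emph{Accuracy.} The variable $Y_A(H)$ has mean $w(A\cap H)$. It is a sum of independent terms, one for each $j\in A\cap H$. A term of layer $t$ is random only if $\sqrt{w_j}<2^t$. In that case it lies between $0$ and $2^t\sqrt{w_j}\le4^\tau\le4\sqrt{m/h}$, and its variance is at most $2^tw_j^{3/2}\le8^t\sqrt{w_j}$. By \eqref{eq:layer}, the total variance is at most $\sum_t8^t16^{1-t}m\le32m$. Bernstein's inequality gives
\[
\Pr\big[|Y_A(H)-w(A\cap H)|>25\sqrt{mh}\big]\le2\exp\Big(-\frac{625mh}{64m+200m/3}\Big)\le2e^{-4h}.
\]
So with probability at least $1-2e^{-3h}\ge0.9$, the error is at most $25\sqrt{mh}$ for all $H\in\cH$.

\emph{Length.} Define the length of a code by
\[
\Lambda=\sum_{t=0}^\tau\big(|C_t|\,t\ln16+16^{-t}|U_t\cap F_t|\big).
\]
We have $\eE|C_t|\le2^{-t}m$. For $t<\tau$ we have $\sigma(U_t)\le16^tm$, and so $16^{-t}\eE|U_t\cap F_t|\le2^{-t}m$. For $t=\tau$ we use $16^{-\tau}N\le m$. Therefore $\eE\Lambda\le(2\ln16+3)m<8.6m$. By Markov's inequality, $\Lambda\le22m$ with probability at least $0.6$.

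\emph{Counting.} Each $A$ meets both the accuracy bound and the length bound with probability at least $1/2$. Fix $F_0,\dots,F_\tau$ for which at least half of the members of $\cA$ do so. These members have distinct codes, by the separation hypothesis. There are at most $e^{h16^{\tau-1}}\le e^m$ sequences $(H_i)$. For a fixed sequence, summing over all choices of $C_t\subseteq U_t\cap F_t$ gives
\[
\sum e^{-\Lambda}=\prod_{t=0}^\tau\Big((1+16^{-t})\,e^{-16^{-t}}\Big)^{|U_t\cap F_t|}\le1.
\]
So at most $e^{22m}$ of these choices have $\Lambda\le22m$. Hence $|\cA|\le2e^{23m}\le e^{24m}$. \qed
\end{proof}

We return to the instance. The way in which the estimator treats probe nodes may depend on $X$, so we must show that it has a short description. Let $\lambda=\lceil3g\ln n\rceil$.

\begin{definition}[Decoder]
A \emph{decoder} consists of a set $J\subseteq[r]$ with $|J|\ge r/2$ and, for each $j\in[LD]$,
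\begin{itemize}
\item a weight $\tilde w_j\in[0,5D]$ that is a multiple of $\epsilon D/n$, and
\item a set $K_j\subseteq[r]\times[g]$ of at most $\lambda$ types.
\end{itemize}
For $\mathbf a\in[g]^J$, let $H_{\mathbf a}=\{j:(i,a_i)\in K_j\text{ for some }i\in J\}$. We require $\tilde\sigma(H_{\mathbf a})\le m$ for all $\mathbf a$, where $\tilde\sigma(A)=\sum_{j\in A}\sqrt{\tilde w_j}$. The decoder \emph{reads} $x\in\{0,1\}^D$ if some \emph{witness} $A\subseteq[LD]$ with $\tilde\sigma(A)\le m$ satisfies
\begin{align}
\Big|\tilde w(A\cap H_{\mathbf a})-\frac14\sum_{i\in J}\langle x^i,y_{a_i}\rangle\Big|\le19\epsilon D\quad\text{for all }\mathbf a\in[g]^J. \label{eq:read}
\end{align}
\end{definition}

The set of decoders does not depend on $X$. There are at most $5n/\epsilon+1\le n^2$ choices for each weight, and at most $(rg+1)^\lambda\le n^\lambda$ choices for each $K_j$. So the number of decoders is at most
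\begin{align}
2^r\,n^{(\lambda+2)LD}\le\exp(5LDg\ln^2n). \label{eq:count}
\end{align}

\begin{lemma}\label{lem:dec}
If $G_L(X)$ has a small estimator, then some decoder reads all but at most $T$ entries of $X$.
\end{lemma}

\begin{proof}
Work in the cluster given by Lemma~\ref{lem:sparse}, which has $rg$ designated nodes. Call $R_j$ \emph{dense} if it contains more than $\lambda$ of them. We claim that some set $P$ of at most $r/2$ designated nodes meets every dense set. If $r=1$, no set is dense and we take $P=\emptyset$. Otherwise draw $\lfloor r/2\rfloor\ge r/3$ designated nodes independently and uniformly. A dense set is missed with probability at most $e^{-\lambda/(3g)}\le1/n$. Since $N<n$, the claim follows. (Zhang \cite{zhang26} uses random seeds in a similar way to cut off large samples.)

Let $J$ be the set of blocks that contain no node of $P$. Obtain $\tilde w_j$ by rounding $w_j$ down to a multiple of $\epsilon D/n$. For $j\in A(P)$, put $K_j=\emptyset$. For the other $j\le N$, let $K_j$ be the set of types of the designated nodes in $R_j$. These $R_j$ are not dense, so $|K_j|\le\lambda$. For $N<j\le LD$, put $\tilde w_j=0$ and $K_j=\emptyset$.

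For $\mathbf a\in[g]^J$, let $P_{\mathbf a}$ consist of the designated nodes of types $(i,a_i)$, $i\in J$. Then $H_{\mathbf a}=A(P_{\mathbf a})\setminus A(P)$. Since $P_{\mathbf a}$ is contained in a row of designated nodes, $\tilde\sigma(H_{\mathbf a})\le m$. So we have defined a decoder.

Let $x$ be an entry of $X$ whose data row obeys the bound of Lemma~\ref{lem:sparse}. Let $Z$ be the part of this row in the blocks of $J$, and put $A=A(Z)$. Then $\tilde\sigma(A)\le m$. The sets $Z$ and $P$ lie in different blocks, so $I(Z,P)=0$. By \eqref{eq:ov},
\[
\Big|w(A\cap A(P_{\mathbf a}))-\frac14\sum_{i\in J}\langle x^i,y_{a_i}\rangle\Big|\le9\epsilon D,\qquad w(A\cap A(P))\le9\epsilon D.
\]
Rounding changes the weight of any index set by at most $\epsilon D$. Adding the three errors gives \eqref{eq:read}. \qed
\end{proof}

\begin{lemma}\label{lem:read}
A decoder reads at most an $e^{-D/20}$ fraction of $\{0,1\}^D$.
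\end{lemma}

\begin{proof}
Measure Hamming distance only on the $|J|d\ge D/2$ coordinates of the blocks in $J$. Let $\mathcal X$ be a maximal set of vectors that the decoder reads and whose pairwise distances are at least $D/8$. Fix a witness for each of them.

Take distinct $x,\tilde x\in\mathcal X$ and apply Lemma~\ref{lem:pat} to $x^i-\tilde x^i$ for each $i\in J$. This gives $\mathbf a,\mathbf a'$ with $\sum_{i\in J}\langle x^i-\tilde x^i,y_{a_i}-y_{a'_i}\rangle\ge\beta D/8$. One of the two, say $\mathbf a$, has $|\sum_{i\in J}\langle x^i-\tilde x^i,y_{a_i}\rangle|\ge\beta D/16$. By \eqref{eq:read}, the witnesses $A,A'$ of $x,\tilde x$ satisfy
\[
|\tilde w(A\cap H_{\mathbf a})-\tilde w(A'\cap H_{\mathbf a})|\ge\frac{\beta D}{64}-38\epsilon D>100\epsilon D.
\]
On the other hand, $50\sqrt{mh}\le50\sqrt{8\eta}\,\beta D<45\epsilon D$. There are at most $g^r=e^h$ sets $H_{\mathbf a}$. By \eqref{eq:par}, we have $1\le h\le8\beta^2D\le m$ and $m^2/h\ge\eta^2D/(8\beta^2)\ge D/\epsilon\ge LD$. So Lemma~\ref{lem:pack} applies to the witnesses, and $|\mathcal X|\le e^{24\eta D}$.

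By maximality, every vector that the decoder reads is at distance less than $D/8\le|J|d/4$ from a member of $\mathcal X$. By Hoeffding's bound, each member accounts for at most an $e^{-D/16}$ fraction of $\{0,1\}^D$. Finally, $24\eta-\frac1{16}\le-\frac1{20}$. \qed
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:range}, and let $L$ be an integer with $1\le L\le1/\epsilon$. There is a list $X$ such that every estimator for $G_L(X)$ satisfying \eqref{eq:acc} has size greater than
\[
\eta^2LD/11=\Omega\big(L\,\epsilon^{-2}k\ln(n/k)\big).
\]
\end{theorem}

\begin{proof}
Choose the $g^2$ entries of $X$ independently and uniformly. By Lemma~\ref{lem:read}, a fixed decoder reads at least $g^2-T\ge g^2/2$ of them with probability at most
\[
2^{g^2}e^{-Dg^2/40}\le e^{-Dg^2/80},
\]
where we used $D\ge80$. By \eqref{eq:count} and $g>400L\ln^2n$, there are fewer than $e^{Dg^2/80}$ decoders. Hence for some $X$, no decoder reads $g^2-T$ entries. By Lemma~\ref{lem:dec}, this $G_L(X)$ has no small estimator. \qed
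\end{proof}

\begin{theorem}[Number of samples]\label{thm:main}
Assume \eqref{eq:range} and $\kappa\ge2$. Then, with absolute implied constants,
\[
N^*(n,k,\kappa,\epsilon)=\Theta\big(\min\{\kappa,1/\epsilon\}\cdot\epsilon^{-2}k\ln(n/k)\big).
\]
The lower bound holds on an instance with unit costs, unit benefits and all edge probabilities equal to $1/2$.
\end{theorem}

\begin{proof}
If $\Phi=0$, then \eqref{eq:ibs} is an exact estimator of size $0$. Otherwise apply Theorem~\ref{thm:upper} to the feasible sets, with $\theta=\OPT$, $M=(en/k)^k$ and $\delta=1/2$. This gives the upper bound.

For the lower bound, apply Theorem~\ref{thm:lower} with $L=\lfloor\min\{\kappa/2,1/\epsilon\}\rfloor$. By \eqref{eq:opt}, we have $\Phi\le\kappa\OPT$, and every $\epsilon$-accurate estimator satisfies \eqref{eq:acc}. \qed
\end{proof}

The assumption $k\ge2$ is needed, since for $k=1$ the additive term alone can be exact.

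\section{Consequences for Importance Sampling}

We now apply Theorem~\ref{thm:lower} to three natural attempts at improving \eqref{eq:ivm}. Below, $G_L$ denotes the instance that the theorem provides.

\subsection{Better Sampling Distributions}

Call an estimator \emph{unmerged} if every $R_j$ is contained in a benefit sample of positive probability. This covers every way of selecting benefit samples and giving them nonnegative weights, whether random or deterministic.

\begin{corollary}\label{cor:unmerged}
Assume \eqref{eq:range}, $\kappa\ge2$ and $n\ge\kappa k(\epsilon^{-1}\ln n)^{30}$. There is an instance with $n$ nodes, $k_{max}=k$ and $\Phi\le\kappa\OPT$ on which every $\epsilon$-accurate unmerged estimator has size $\Omega\big(\kappa\epsilon^{-2}k\ln\frac n{\kappa k}\big)$.
\end{corollary}

\begin{proof}
Let $K=\lfloor\kappa/2\rfloor$ and build $G_1$ on $\lfloor n/K\rfloor\ge n/\kappa$ nodes. Take $K$ disjoint copies, add isolated nodes to reach $n$, and keep the budget $k$. As before, $D/2\le\OPT\le2D$, and so $\Phi\le KD\le\kappa\OPT$. Each set of an unmerged estimator of size $N$ meets at most one copy. Hence some copy is met by at most $N/K$ sets. The restriction of the estimator to that copy satisfies \eqref{eq:acc}, so $N/K>\eta^2D/11$. \qed
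\end{proof}

If also $\kappa k\le n^{0.99}$, this matches \eqref{eq:ivm} for constant $\delta$. In this range, independent $\IBS$s with equal weights are within a constant factor of the best unmerged estimator in the worst case.

\subsection{Exact Treatment of Larger Samples}

Nguyen {\em et al.} \cite{skis} remark that the variance can be reduced further, at a higher computational cost, by generating only larger samples. For a benefit sample $R$ and an integer $s\ge1$, let $\eB_{\le s}(S)=\Gamma\Pr[R\cap S\ne\emptyset,\ |R|\le s]$. The additive term of \eqref{eq:ibs} is $\eB_{\le1}$.

\begin{corollary}\label{cor:peel}
Assume \eqref{eq:range}, $\kappa\ge2$ and $s\le\frac14(n/k)^{1/3}$. On the instance of Theorem~\ref{thm:main}, the same lower bound holds for every estimator $\hB$ such that $\hB+\eB_{\le s}$ is within $\epsilon\OPT$ of $\eB$ on all feasible sets.
\end{corollary}

\begin{proof}
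A sample whose source is not a target has one node, so these samples contribute an additive function. Every target has at least $g$ in-neighbors. Its sample therefore has at most $s\le g/4$ nodes with probability at most $e^{-g/8}$. Thus $\eB_{\le s}$ is within $LDe^{-g/8}\le\epsilon D$ of an additive function. Adding that function to $\hB$ gives an estimator of the same size that satisfies \eqref{eq:acc}. \qed
\end{proof}

\subsection{Preserving Only Approximation Ratios}

For a single known price list, an optimal solution could be written into the additive term. The distribution of $\IBS$s, however, does not depend on the costs, and one collection serves many price lists. For such collections, preserving approximation ratios takes as many samples as accuracy does.

Fix a network with benefits, a bound $k$ and a number $\theta>0$. A choice of costs and budget is \emph{admissible} if it gives $k_{max}\le k$ and $\theta\le\OPT\le2\theta$. An estimator with $\ell\ge0$ is \emph{$\epsilon$-safe} if, for every admissible choice and every $\alpha\in[0,1]$, each $\alpha$-approximate solution for $\hB$ is $(\alpha-\epsilon)$-approximate for $\eB$.

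\begin{corollary}\label{cor:safe}
Assume \eqref{eq:range}, $k\ge3$, $\kappa\ge2$ and $\epsilon\le\epsilon_0/4$. Over networks with $n$ nodes and numbers $\theta$ with $\Phi\le\kappa\theta$, the worst-case size of a smallest $\epsilon$-safe estimator is $\Theta(\min\{\kappa,1/\epsilon\}\epsilon^{-2}k\ln(n/k))$.
\end{corollary}

\begin{proof}
For the upper bound, we may assume $\Phi>0$. Apply Theorem~\ref{thm:upper}, with parameters $2\theta$ and $\epsilon/4$, to all sets of at most $k$ nodes and benefit at most $2\theta$. The result is $(\epsilon/2)$-accurate for every admissible choice, and hence $\epsilon$-safe.

For the lower bound, build $G_L$ with parameters $n-1$, $k-1$ and $4\epsilon$, and with $L=\lfloor\min\{\kappa,1/(4\epsilon)\}\rfloor$. Add an isolated node $v$ of benefit $\theta=2D$. Then $\Phi\le\kappa\theta$. Let $\hB$ be $\epsilon$-safe, and let $S$ be a set of at most $k-1$ nodes of $G_L$. Give cost $1$ to the nodes of $S\cup\{v\}$ and cost $k+1$ to all others, with budget $k$. This choice is admissible, with optimum $\eB(S)+\theta$.

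By monotonicity, the largest estimate of a feasible set is $z=\hB(S\cup\{v\})$. We have $z>0$, since otherwise the empty set would be optimal for $\hB$. Put
\[
q=\frac{\eB(S)}{\eB(S)+\theta}\le\frac12,\qquad\hat q=\frac{\hB(S)}{\hB(S)+\hB(\{v\})}.
\]
Applying safety to $S$ and to $\{v\}$ gives $\hB(S)\le(q+\epsilon)z$ and $\hB(\{v\})\le(1-q+\epsilon)z$. Also $z\le\hB(S)+\hB(\{v\})$ by subadditivity. Hence $|\hat q-q|\le\epsilon$. In particular $\hB(\{v\})>0$, and
\[
\Big|\frac{\hB(S)}{\hB(\{v\})}-\frac{\eB(S)}{\theta}\Big|=\frac{|\hat q-q|}{(1-q)(1-\hat q)}\le5\epsilon.
\]
So the estimator $\theta\hB/\hB(\{v\})$, restricted to $G_L$, has error at most $10\epsilon D\le3(4\epsilon)D$ on all such $S$. Theorem~\ref{thm:lower} now gives the bound. \qed
\end{proof}

\section{Conclusion}

For $k,\kappa\ge2$, small $\epsilon$ and $n\ge k(\epsilon^{-1}\ln n)^{30}$, we showed that the smallest accurate estimator of the form \eqref{eq:est} has worst-case size $\Theta(\min\{\kappa,1/\epsilon\}\epsilon^{-2}k\ln(n/k))$. The result also applies to maximum coverage in general. Every benefit function is a weighted coverage function, and the proof of Theorem~\ref{thm:upper} works for any weighted coverage function, with no additive term. In the same range, a universe of $\Theta(\epsilon^{-3}k\ln(n/k))$ weighted elements is therefore sufficient, and in the worst case necessary, to reproduce the coverage of every choice of at most $k$ out of $n$ sets within $\epsilon\OPT$.

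Our lower bound does not restrict every algorithm for $\CTVM$. An algorithm may find one good seed set without estimating all of them. It may also read its samples nonlinearly. For $\Phi\ge2\OPT$, merging $t=\lfloor\Phi/(2\OPT)\rfloor$ samples and inverting $q\mapsto1-(1-q)^t$, as in linear counting \cite{whang}, needs only $O(\epsilon^{-2}\ln M)$ sets, but the estimate no longer has the form \eqref{eq:est}. We leave open the exact size when negative weights are allowed, and the range in which $n/k$ is smaller than \eqref{eq:range} permits.

\end{document}
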